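\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\half}{\mathrm{half}}
\newcommand{\pair}{\mathrm{pair}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bf Efficient thinning of a Markov chain sampler\\ over all schedules and weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thinning can pay when a step of a Markov chain costs one unit and an evaluation of the function of interest costs $\theta$ units. \cite{owen2017} compares plain averages of every $k$'th value. For autocorrelations $\rho^{|\ell|}$ with $0<\rho<1$, he shows that $k=1$ is best exactly when $\theta\le(1-\rho)^2/(2\rho)$. We drop the autoregressive assumption, and we allow any set of evaluation times and any weights. For a reversible chain with nonnegative spectrum, not thinning is asymptotically optimal if and only if $\theta\le H/(\tau-H)$. Here $\tau$ is the integrated autocorrelation time and $H$ is the harmonic mean of the spectral density. This follows from an exact criterion that needs no reversibility. We also find how much the best factor $k$ can lose to the best schedule. It loses nothing in the autoregressive case. With nonnegative spectrum the worst variance ratio is exactly $(1+\theta)(2+\theta)/(\theta+\sqrt2)^2$, which is below $1.031$. It is $\sqrt\theta/2+O(1)$ for reversible chains and exactly $1+\theta$ for general chains. For reversible chains, evaluating in adjacent pairs comes within a factor of two of the optimum.
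\end{abstract}

\section{Introduction}

A user of Markov chain Monte Carlo has to decide at which times to evaluate the function of interest. The usual choices are every step, or every $k$'th step. For a run of fixed length the second choice cannot lower the variance \citep{geyer1992,maceachern1994}. For a fixed computing budget it can, because skipped evaluations buy a longer run \citep{geyer1991}.

\cite{owen2017} quantifies this tradeoff, charging one unit per step and $\theta>0$ units per evaluation. His sharp results are for AR(1) autocorrelations $\rho_\ell=\rho^{|\ell|}$. For $0<\rho<1$, no factor $k\ge2$ beats $k=1$ if and only if
\begin{align}\label{eq:owen}
\theta\le\frac{(1-\rho)^2}{2\rho},
\end{align}
and no factor gains more than $1+\theta$. For other autocorrelations he gives sufficient conditions and bounds. That leaves two questions. One is what replaces~\eqref{eq:owen} when the output is not AR(1). The other is whether equal spacing and equal weights are the right things to optimize over.

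There is older work related to the second question. \cite{hajek1959} proves an optimality property of systematic survey samples under convex autocorrelations. \cite{kiselak2008} show that equally spaced times are best for the mean of an Ornstein--Uhlenbeck process. \cite{deniau1990} optimize the gap distribution when a stationary series is sampled at renewal times. In our problem the times are arbitrary integers, and their number is traded against the length of the run. Equal spacing then turns out not to be optimal in general. Recent methods such as Stein thinning \citep{riabiz2022} select points by examining the states themselves. They use information that is absent from Owen's model, and we do not study them.

This paper keeps Owen's costs and lets all schedules and all weights compete. Call a reversible chain \emph{positive} if the spectral measure of the function of interest is carried by $[0,1)$. Our main result is that for a positive chain, not thinning is optimal in this larger competition if and only if
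\begin{align}\label{eq:main}
\theta\le\frac{H}{\tau-H}.
\end{align}
In this formula $\tau$ is the integrated autocorrelation time. The quantity $H$ is the fraction of the variance of one value that remains after linear interpolation from all the others. For AR(1) output,~\eqref{eq:main} reduces to~\eqref{eq:owen}. For every other positive chain there is an interval of costs on which thinning helps although no factor $k$ does. We also determine how far the best factor $k$ can be from optimal. Table~\ref{tab:worst} summarizes those results.

\begin{table}[t]\centering
\begin{tabular}{lll}
\toprule
Class of chains & Worst variance ratio & Result\\
\midrule
AR(1) output & $1$ & Theorem~\ref{thm:positive}\\
Positive & $(1+\theta)(2+\theta)/(\theta+\sqrt2)^2<1.031$ & Theorem~\ref{thm:positive}\\
Reversible & between $\sqrt\theta/2$ and $\sqrt\theta/2+9$ & Theorem~\ref{thm:reversible}\\
General & $1+\theta$ & Theorem~\ref{thm:general}\\
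\bottomrule
\end{tabular}
\caption{\label{tab:worst}
Supremum, over each class, of the asymptotic variance of the best thinning factor $k$ divided by that of the best schedule and weights at equal cost.}
\end{table}

The paper proceeds as follows. Section~\ref{sec:asy} sets up the problem, gives a criterion for generic autocorrelations, and proves~\eqref{eq:main} in Theorem~\ref{thm:main}. Section~\ref{sec:ineq} bounds the variance of every schedule from below and obtains sharp constants for positive chains. Section~\ref{sec:negative} treats negative spectrum and nonreversible chains. Section~\ref{sec:opt} shows how to find the best factor and gives costs at which it is exactly optimal. Section~\ref{sec:disc} describes what remains open.

The practical advice is short. For a positive chain, the best factor $k$ is at least $97\%$ efficient. Allowing the gaps to alternate between $k$ and $k+1$ raises the guarantee above $98.9\%$, still with a plain average. If a reversible chain may have spectrum near $-1$ and $\theta$ is large, then it is safer to evaluate at pairs of consecutive states.

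\section{Asymptotic efficiency}\label{sec:asy}

Let $y_t=f(x_t)$ for a stationary Markov chain $x_t$, $t\in\ints$. The $y_t$ have unknown mean $\mu$ and autocorrelations $\rho_\ell$, and we scale them to have variance one. We assume throughout that
\begin{align}\label{eq:assume}
\sum_{\ell\in\ints}|\rho_\ell|<\infty\quad\text{and}\quad
s(\omega)\equiv\sum_{\ell\in\ints}\rho_\ell e^{i\ell\omega}>0\ \text{ for all $\omega$}.
\end{align}
Put
$$
\tau=s(0),\qquad
q_\ell=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos(\ell\omega)}{s(\omega)}\rd\omega,
\qquad H=\frac1{q_0}.
$$
The matrix $\Sigma=(\rho_{t-t'})$ is a bounded positive definite operator on $\ell^2(\ints)$, with bounded inverse $Q=(q_{t-t'})$. For finite $E\subset\ints$, we write $\Sigma_E$ and $Q_E$ for the principal submatrices and $\one_E$ for the indicator of $E$.

A \emph{schedule} is a finite nonempty set $S\subset\{1,2,\dots\}$ of evaluation times. Its cost is $\max S+\theta|S|$. We estimate $\mu$ by $\sum_{t\in S}w_ty_t$, with weights of either sign that sum to one. By generalized least squares, the smallest variance available from $S$ is $1/I(S)$, where $I(S)=\one^\tran\Sigma_S^{-1}\one$. Let $I_B$ be the largest $I(S)$ among schedules of cost at most $B$. Our benchmark is the best asymptotic product of cost and variance,
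$$
V_*=\liminf_{B\to\infty}B/I_B.
$$

Upper bounds on $V_*$ come from repeating a pattern. Let $w$ have period $M$, with at most $n$ nonzero entries per period and $\sum_{t=1}^Mw_t=1$. Write $\hat w(\omega)=\sum_{t=1}^Mw_te^{i\omega t}$. Averaging over $m$ periods costs at most $m(M+\theta n)$, and the variance is asymptotic to $\Gamma/m$, where
\begin{align}\label{eq:gamma}
\Gamma=\sum_{t=1}^M\sum_{\ell\in\ints}w_tw_{t+\ell}\rho_\ell
=\frac1M\sum_{j=0}^{M-1}s\Bigl(\frac{2\pi j}M\Bigr)\Bigl|\hat w\Bigl(\frac{2\pi j}M\Bigr)\Bigr|^2.
\end{align}
We call $(M+\theta n)\Gamma$ the \emph{value} of the pattern. It is an upper bound for $V_*$.

\emph{Regular thinning} by the factor $k$ has $M=k$ and $n=1$. Its value is
$$
V_k=(k+\theta)\tau_k,\qquad\text{where}\quad\tau_k=\sum_{\ell\in\ints}\rho_{k\ell}.
$$
The efficiency studied by \cite{owen2017} is $V_1/V_k$. With $V_\reg=\min_{k\ge1}V_k$ we have $V_*\le V_\reg\le V_1$, and not thinning is optimal when $V_*=V_1$. All of these values, as well as $\tau$ and $H$, are proportional to the scale of $s$. In examples about their ratios we therefore leave $s$ unnormalized.

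For Gaussian output, nothing is lost by using fixed schedules and linear estimates. The argument is a standard Bayesian one.

\begin{proposition}\label{prop:adaptive}
Suppose that $y_t$ is Gaussian. Let a rule choose its evaluation times sequentially, using the values of $y$ seen so far and independent randomness, at a total cost that never exceeds $B$. Then any estimate $\hat\mu$ computed from these data has $\sup_\mu\mathbb E(\hat\mu-\mu)^2\ge1/I_B$.
\end{proposition}
\begin{proof}
Give $\mu$ a $\mathcal N(0,A)$ prior. The rule's choices depend on $\mu$ only through observed values, so the likelihood is proportional to the Gaussian density of $(y_t)_{t\in S}$ for the realized schedule $S$. The posterior variance is then $1/(A^{-1}+I(S))\ge1/(A^{-1}+I_B)$. This bounds the Bayes risk, and hence the maximum risk. Now let $A\to\infty$.
\end{proof}

\subsection{Generic autocorrelations}

The price of skipping some evaluations depends on how well they can be interpolated. We use the following familiar identity twice.

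\begin{lemma}\label{lem:dual}
Let $A$ be $\Sigma$ or $Q$, and let $E\subset\ints$ be finite and nonempty. Then
$$
\one^\tran A_E^{-1}\one=\min\{u^\tran A^{-1}u: u\in\ell^2(\ints),\ u=1\text{ on }E\}.
$$
\end{lemma}
\begin{proof}
Extend $w=A_E^{-1}\one$ by zero and put $u_0=Aw$, so that $u_0=1$ on $E$. If $u=1$ on $E$, then $u-u_0$ is orthogonal to $w=A^{-1}u_0$. Therefore $u^\tran A^{-1}u=\one^\tran A_E^{-1}\one+(u-u_0)^\tran A^{-1}(u-u_0)$.
\end{proof}

For a finite nonempty set $D$ of deleted times, define
\begin{align}\label{eq:h}
h(D)=\frac{\one^\tran Q_D^{-1}\one}{|D|}
=\frac1{|D|}\min\{v^\tran\Sigma v: v=1\text{ on }D\},
\qquad h_*=\inf_Dh(D).
\end{align}
Then $|D|h(D)$ is the mean squared error of the best linear interpolation of $\sum_{t\in D}(y_t-\mu)$ from the centered values outside $D$. The case $h(\{0\})=H$ is the interpolation formula of \cite{kolmogorov1941}.

\begin{lemma}\label{lem:delete}
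Uniformly over schedules $S\subseteq\{1,\dots,N\}$, as $N\to\infty$,
$$
I(S)\le\frac N\tau-\frac{h_*}{\tau^2}(N-|S|)+o(N).
$$
\end{lemma}
\begin{proof}
Let $W=\{1,\dots,N\}$ and $e=Q\one_W-\one_W/\tau$. By Parseval's identity, $\|e\|^2/N$ is the average of $(1/s-1/\tau)^2$ against the Fej\'er kernel. That function is continuous and vanishes at $0$, so $\|e\|=o(\sqrt N)$.

Let $D=W\setminus S$ and extend $z=Q_D^{-1}\one/\tau$ by zero. If $D$ is empty, take $z=0$ and $|D|h(D)=0$. The eigenvalues of $Q_D$ are at least $1/\max s$, so $\|z\|\le\sqrt N\max s/\tau$. The vector $u=\one_W-z$ equals one on $S$, and Lemma~\ref{lem:dual} gives
$$
I(S)\le u^\tran Qu=\frac N\tau-\frac{|D|h(D)}{\tau^2}+(\one_W-2z)^\tran e.
$$
The last term is $o(N)$, uniformly in $S$.
\end{proof}

When nothing is deleted, Lemma~\ref{lem:delete} is the classical asymptotic efficiency of the sample mean \citep{grenander1957}. The term for deleted points leads to an exact criterion.

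\begin{theorem}\label{thm:criterion}
Under~\eqref{eq:assume} we have $V_1/V_*\le1+\theta$, and $V_*=V_1$ if and only if
\begin{align}\label{eq:criterion}
\frac{\theta}{1+\theta}\le\frac{h_*}{\tau}.
\end{align}
Moreover $\min s\le h_*\le H$, and $h_*=H$ if and only if $q_\ell\le0$ for all $\ell\ne0$.
\end{theorem}
\begin{proof}
Let $S$ cost at most $B$ and put $N=\max S\le B$. Lemma~\ref{lem:delete} gives $I(S)\le B/\tau+o(B)$, so $V_*\ge\tau=V_1/(1+\theta)$. If~\eqref{eq:criterion} holds, then it gives
$$
I(S)\le\frac N\tau-\frac{\theta(N-|S|)}{(1+\theta)\tau}+o(B)
=\frac{N+\theta|S|}{V_1}+o(B)\le\frac B{V_1}+o(B),
$$
and so $V_*=V_1$.

Now suppose that~\eqref{eq:criterion} fails. By~\eqref{eq:h} and truncation, there are a set $D$ and a finitely supported $v$, equal to one on $D$, with
\begin{align}\label{eq:goodv}
\frac{v^\tran\Sigma v}{\tau}<\frac{\theta|D|}{1+\theta}.
\end{align}
Let $b=\sum_tv_t$. For large $M$, consider the pattern
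$$
w_t=\frac1{M-b}\Bigl(1-\sum_{j\in\ints}v_{t+jM}\Bigr).
$$
It sums to one over a period, in which it has at most $M-|D|$ nonzero entries. From~\eqref{eq:gamma} and the summability of $\rho_\ell$,
$$
(M-b)^2\Gamma=M\tau-2b\tau+\sum_{t,t'}v_tv_{t'}\sum_{j\in\ints}\rho_{t-t'+jM}
=M\tau-2b\tau+v^\tran\Sigma v+o(1).
$$
The terms in $b$ cancel to first order, and the value of the pattern is
$$
\bigl(M(1+\theta)-\theta|D|\bigr)\Gamma
=V_1\Bigl[1+\frac1M\Bigl(\frac{v^\tran\Sigma v}\tau-\frac{\theta|D|}{1+\theta}\Bigr)+o\Bigl(\frac1M\Bigr)\Bigr].
$$
By~\eqref{eq:goodv} this is below $V_1$ for large $M$.

For the last claims, $v^\tran\Sigma v\ge\|v\|^2\min s$ gives $h_*\ge\min s$, and $D=\{0\}$ gives $h_*\le H$. If $q_\ell\le0$ for all $\ell\ne0$, then by Cauchy--Schwarz
$$
\one^\tran Q_D^{-1}\one\ge\frac{|D|^2}{\one^\tran Q_D\one}\ge\frac{|D|}{q_0},
$$
so $h_*=H$. If $q_\ell>0$ for some $\ell\ne0$, then $h(\{0,\ell\})=1/(q_0+q_\ell)<H$.
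\end{proof}

Owen's ceiling of $1+\theta$ thus applies to every schedule. Also, some schedule beats not thinning whenever $\theta/(1+\theta)>H/\tau$. The proof constructs one: skip an occasional evaluation and pass its weight to other points according to their interpolation coefficients.

A harmonic mean is at most the arithmetic mean, so $H\le1$. If $R=\sum_{\ell\ge1}\rho_\ell$ is positive, then $\theta>1/(2R)$ is therefore enough for some schedule to help. The corresponding condition for the factor $k$ in Theorem 1 of \cite{owen2017} assumes nonnegative monotone autocorrelations, and has the smaller sum $\sum_{\ell\ge1}\rho_{k\ell}$ in place of $R$.

The condition $q_\ell\le0$ says that any two values have nonnegative partial correlation given all the rest. For Gaussian vectors this is a well known form of positive dependence \citep{karlin1983}. We show next that it holds for positive chains.

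\subsection{Reversible autocorrelations}

For a reversible chain, the spectral theorem gives $\rho_\ell=\int\lambda^{|\ell|}\rd\nu(\lambda)$ for a probability measure $\nu$ on $[-1,1]$; see \cite{geyer1992}. Summability at even lags gives $\int(1-\lambda^2)^{-1}\rd\nu<\infty$. So $\nu$ is carried by $(-1,1)$ and
$$
s(\omega)=\int s_\lambda(\omega)\rd\nu(\lambda),\qquad
s_\lambda(\omega)=\frac{1-\lambda^2}{1+\lambda^2-2\lambda\cos\omega}.
$$
In particular, $s>0$ is automatic. AR(1) output is the case where $\nu$ is a point mass. The chain is positive when $\nu$ is carried by $[0,1)$. This holds for every $f$ if the transition operator is positive semidefinite. Examples are lazy reversible chains, the random scan Gibbs sampler \citep{liu1995}, and hit-and-run and slice samplers \citep{rudolf2013}.

The first part of the next lemma is a form of the classical duality between Stieltjes functions and complete Bernstein functions \citep{schilling2012}. We need only the following fact \citep{donoghue1974}. Call a real rational function a Pick function if it maps the open upper half plane into itself. These are exactly the nonconstant functions of the form
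\begin{align}\label{eq:pick}
c\mapsto a+bc+\sum_j\frac{\gamma_j}{\zeta_j-c},\qquad a,\zeta_j\in\mathbb R,\quad b\ge0,\quad\gamma_j>0.
\end{align}
Clearly $-1/F$ is a Pick function whenever $F$ is.

\begin{lemma}\label{lem:signs}
For a positive chain, $q_1\le q_2\le\cdots\le0$. For any reversible chain, $\min s\ge H/2$.
\end{lemma}
\begin{proof}
First let $\nu$ consist of finitely many atoms $\lambda_j\ne0$. The map $\lambda\mapsto(1+\lambda^2)/(2\lambda)$ is a sign preserving bijection from $0<|\lambda|<1$ to the reals outside $[-1,1]$. Let $z_j$ be the image of $\lambda_j$. Then $s(\omega)=g(\cos\omega)$ for $g(c)=\sum_jm_j/(z_j-c)$, where $m_j$ has the sign of $z_j$.

For a positive chain, $g$ is a Pick function that is positive on $(-\infty,1]$. So $-1/g$ has the form~\eqref{eq:pick} with every $\zeta_j>1$. Each $1/(\zeta_j-\cos\omega)$ is a positive multiple of some $s_\lambda$ with $0<\lambda<1$, and $s_\lambda$ has Fourier coefficients $\lambda^{|\ell|}$. The term $b\cos\omega$ contributes $b/2\ge0$ at lag one and nothing at higher lags. Hence $-q_\ell$ is nonnegative and nonincreasing in $\ell\ge1$.

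For a general reversible chain,
$$
F(c)=(1+c)g(c)=-\sum_jm_j+\sum_j\frac{m_j(1+z_j)}{z_j-c}
$$
is a Pick function, because $m_j(1+z_j)>0$. Its only zero in $[-1,1]$ is at $-1$. Write $-1/F$ in the form~\eqref{eq:pick} and multiply by $-(1+c)$ to get $1/g$. The pole at $-1$ contributes a constant. Up to affine functions of $c$, the term $-(1+c)(a+bc)$ equals $b(1-c^2)$, and for $|\zeta|>1$ the term $-(1+c)/(\zeta-c)$ equals $(1-c^2)/((\zeta-1)(\zeta-c))$. At $c=\cos\omega$, each of these is a nonnegative multiple of some
$$
p_\lambda(\omega)=\frac{\sin^2\omega}{1+\lambda^2-2\lambda\cos\omega},\qquad|\lambda|<1.
$$
Thus $1/s(\omega)$ is an affine function $L(\cos\omega)$ plus a nonnegative combination of the $p_\lambda$. The $p_\lambda$ vanish at $0$ and $\pi$, so $L(\pm1)>0$.

Each summand is at most twice its average over $\omega$. For the affine one, $L(\cos\omega)\le L(1)+L(-1)=2L(0)$. Next, $p_\lambda\le1$ because its denominator is $\sin^2\omega+(\lambda-\cos\omega)^2$. Finally, $2p_\lambda$ is the real part of $(1-e^{2i\omega})/(1-\lambda e^{i\omega})$, which has average one. Summing, $1/s\le2q_0$.

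For general $\nu$, take measures $\nu_n$ of the above kind converging weakly to $\nu$, with atoms in $(0,1)$ in the positive case. Their spectral densities converge to $s(\omega)$ whenever $\sin\omega\ne0$, since $s_\lambda(\omega)$ is then continuous in $\lambda\in[-1,1]$. They are bounded below by $\int(1-|\lambda|)/(1+|\lambda|)\rd\nu_n$, which has a positive limit. So every $q_\ell$ converges, by bounded convergence. Both conclusions pass to the limit, using continuity of $s$ at $0$ and $\pi$.
\end{proof}

We also need to compare regular thinning factors with each other. For $0\le\lambda<1$, put $T_\lambda(0)=0$ and
$$
T_\lambda(d)=\frac{1-\lambda^d}{1+\lambda^d},\qquad d=1,2,\dots,
$$
and interpolate linearly between the integers. At integers this is $\tanh(d\log(1/\lambda)/2)$ when $\lambda>0$. So $T_\lambda$ is concave and nondecreasing, and $T_\lambda(\kappa)/\kappa$ is nonincreasing. The same is plainly true for $\lambda=0$. For $\lambda<0$ we define $T_\lambda(\kappa)$ to be the constant $(1-\lambda)/(1+\lambda)$. For real $\kappa\ge1$, let
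$$
G(\kappa)=\int\frac{\rd\nu(\lambda)}{T_\lambda(\kappa)}\qquad\text{and}\qquad U(\kappa)=(\kappa+\theta)G(\kappa).
$$
Then $G(\kappa)\le G(1)=\tau$. For a positive chain and an integer $k$, we have $G(k)=\tau_k$ and $U(k)=V_k$.

\begin{lemma}\label{lem:concave}
For a positive chain, $1/G$ is concave on $[1,\infty)$. If $1\le a<b$ and $U(a)\le U(b)$, then $U(a)\le U(\kappa)$ for all $\kappa\ge b$.
\end{lemma}
\begin{proof}
For any $a\ge1$, Cauchy--Schwarz gives
\begin{align}\label{eq:tangent}
\frac1{G(\kappa)}\le\frac1{G(a)^2}\int\frac{T_\lambda(\kappa)}{T_\lambda(a)^2}\rd\nu(\lambda),
\end{align}
with equality at $\kappa=a$. The right side is concave in $\kappa$, and it is finite because $T_\lambda(\kappa)\le\kappa T_\lambda(a)$. So $1/G$ is an infimum of concave functions. For the second claim, the concave function $1/G(\kappa)-(\kappa+\theta)/U(a)$ is zero at $a$ and nonpositive at $b$. It is therefore nonpositive beyond $b$.
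\end{proof}

We can now prove the main result. We leave out uncorrelated output, for which Theorem~\ref{thm:criterion} gives $V_*=V_1$ at every cost.

\begin{theorem}\label{thm:main}
Consider a positive chain with $\rho_1>0$. Then not thinning is optimal among all schedules and weights, $V_*=V_1$, if and only if
$$
\theta\le\theta_*\equiv\frac H{\tau-H}.
$$
It is optimal among regular thinning factors, $V_\reg=V_1$, if and only if
$$
\theta\le\theta_\reg\equiv\frac{2s(\pi)}{\tau-s(\pi)}.
$$
These thresholds satisfy $\theta_*\le\theta_\reg\le2\theta_*$. They are equal if and only if $\rho_\ell=\rho^{|\ell|}$ for some $\rho$, and then both are $(1-\rho)^2/(2\rho)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:signs} and Theorem~\ref{thm:criterion} give $h_*=H$. Since $H\le1<\tau$, condition~\eqref{eq:criterion} becomes $\theta\le\theta_*$. By Lemma~\ref{lem:concave}, $V_\reg=V_1$ if and only if $V_1\le V_2$. From~\eqref{eq:gamma} we have $\tau_2=(\tau+s(\pi))/2$, and $\tau-s(\pi)\ge4\rho_1>0$. So $V_1\le V_2$ is equivalent to $\theta\le\theta_\reg$.

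By Wiener's lemma, the Fourier series of $1/s$ converges absolutely. Evaluating it at $0$ and $\pi$, and using $q_\ell\le0$ for $\ell\ge1$, we get
$$
\frac1{\theta_*}=\tau q_0-1=2\tau\sum_{\ell\ge1}|q_\ell|
\qquad\text{and}\qquad
\frac1{\theta_\reg}=\frac12\Bigl(\frac\tau{s(\pi)}-1\Bigr)=2\tau\sum_{\ell\ge1\text{ odd}}|q_\ell|.
$$
The $|q_\ell|$ are nonincreasing, so the odd terms make up at least half of the sum. They make up all of it if and only if $q_\ell=0$ for every $\ell\ge2$. That means $1/s$ is affine in $\cos\omega$, which is the AR(1) case. There $\tau=1/s(\pi)=(1+\rho)/(1-\rho)$, and so $\theta_\reg=(1-\rho)^2/(2\rho)$.
\end{proof}

For an example, let $\rho_\ell=0.9^{|\ell|}/2$ for $\ell\ne0$, an autoregression plus white noise. Then $1/s(\omega)=2-0.19/(1-0.9\cos\omega)$, so $\tau=10$, $s(\pi)=10/19$ and $q_0=2-\sqrt{0.19}$. The thresholds are
$$
\theta_*=\frac1{19-\sqrt{19}}\doteq0.068\qquad\text{and}\qquad\theta_\reg=\frac19\doteq0.111.
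$$
Substituting $\rho_1=0.45$ into~\eqref{eq:owen} would give $0.336$, nearly five times $\theta_*$.

Without positivity, the same two numbers locate the threshold for $\theta/(1+\theta)$ to within a factor of two. Lemma~\ref{lem:signs} and Theorem~\ref{thm:criterion} give $H/2\le h_*\le H$ for every reversible chain. So not thinning is optimal if $\theta/(1+\theta)\le H/(2\tau)$, and it is not optimal if $\theta/(1+\theta)>H/\tau$.

\section{Some sharp inequalities}\label{sec:ineq}

Above the threshold we would like to know how close regular thinning comes to $V_*$. We begin with a lower bound that lets every spectral component use its own best weights. Formula~\eqref{eq:arinfo} below is known from the design problem for the Ornstein--Uhlenbeck process; see \cite{kiselak2008}.

\begin{lemma}\label{lem:lower}
For any reversible chain, $V_*\ge\inf_{\kappa\ge1}U(\kappa)$.
\end{lemma}
\begin{proof}
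Let $S=\{t_1<\dots<t_n\}$ cost at most $B$. Put $t_0=0$, $d_i=t_i-t_{i-1}$ and $\kappa=t_n/n\ge1$, so that $n(\kappa+\theta)\le B$. For AR(1) output with parameter $\lambda$, the variables $y_{t_1}$ and $(y_{t_i}-\lambda^{d_i}y_{t_{i-1}})/\sqrt{1-\lambda^{2d_i}}$, $i\ge2$, are uncorrelated with variance one. Summing the squared coefficients of $\mu$ in their means gives the information
\begin{align}\label{eq:arinfo}
I_\lambda(S)=1+\sum_{i=2}^n\frac{1-\lambda^{d_i}}{1+\lambda^{d_i}}.
\end{align}
This is at most $1+nT_\lambda(\kappa)$. For $\lambda\ge0$ that follows by adding the term $i=1$ and using concavity. For $\lambda<0$ each term is at most $(1+|\lambda|)/(1-|\lambda|)=T_\lambda(\kappa)$.

The variance of a weighted sum is the $\nu$-average of its AR(1) variances. Therefore $1/I(S)\ge\int I_\lambda(S)^{-1}\rd\nu$, and
$$
\frac B{I(S)}\ge\int\Bigl(\frac1B+\frac{T_\lambda(\kappa)}{\kappa+\theta}\Bigr)^{-1}\rd\nu(\lambda).
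$$
Take optimal schedules along a sequence $B\to\infty$ for which $B/I_B\to V_*$ and $\kappa\to\kappa_0\in[1,\infty]$. If $\kappa_0=\infty$, then the integrand tends to infinity for each $\lambda$, and Fatou's lemma contradicts $V_*\le V_1$. So $\kappa_0$ is finite, and Fatou's lemma gives $V_*\ge U(\kappa_0)$.
\end{proof}

For a positive chain, $U(\kappa)$ is attained by regular thinning when $\kappa$ is an integer. It is also attained halfway between the integers.

\begin{lemma}\label{lem:half}
For a positive chain and an integer $k\ge1$, the plain average with gaps alternating between $k$ and $k+1$ has value $U(k+1/2)$.
\end{lemma}
\begin{proof}
Put $a=\lambda^k$ and $b=\lambda^{k+1}$. For any time $t$ in the pattern, the sum of $\lambda^{|t-t'|}$ over all times $t'$ in the pattern is
$$
\frac{1+ab}{1-ab}+\frac{a+b}{1-ab}=\frac{(1+a)(1+b)}{1-ab}=\frac2{T_\lambda(k)+T_\lambda(k+1)}=\frac1{T_\lambda(k+1/2)}.
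$$
So~\eqref{eq:gamma} gives $\Gamma=G(k+1/2)/2$, with $M=2k+1$ and $n=2$.
\end{proof}

Let $V_\half$ be the minimum of $U(\kappa)$ over $\kappa\in\{1,3/2,2,\dots\}$. For a positive chain it is the value of a plain average over the times $\lfloor i\kappa\rfloor$, $i\ge1$.

\begin{theorem}\label{thm:positive}
For AR(1) output with $-1<\rho<1$, we have $V_\reg=V_*$ at every cost. For each $\theta>0$, the suprema over positive chains are
\begin{align}
\sup\frac{V_\reg}{V_*}&=\frac{(1+\theta)(2+\theta)}{(\theta+\sqrt2)^2}\le\frac{4+3\sqrt2}8\doteq1.0303,\quad\text{and}\label{eq:regsharp}\\
\sup\frac{V_\half}{V_*}&=\frac{(1+\theta)(3/2+\theta)}{(\theta+\sqrt{3/2})^2}\le\frac{12+5\sqrt6}{24}\doteq1.0103.\label{eq:halfsharp}
\end{align}
The inequalities are equalities at $\theta=\sqrt2$ and $\theta=\sqrt{3/2}$ respectively.
\end{theorem}
\begin{proof}
For AR(1) output with $\rho\le0$ we have $\min s=\tau$, so Theorem~\ref{thm:criterion} gives $V_*=V_1$. For $\rho>0$, the function $U(\kappa)=(\kappa+\theta)/T_\rho(\kappa)$ is a ratio of affine functions between consecutive integers, and hence monotone there. Its infimum is $V_\reg$, and Lemma~\ref{lem:lower} applies.

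We treat~\eqref{eq:regsharp} and~\eqref{eq:halfsharp} together. Let $\delta$ be $1$ or $1/2$, and let $V$ be the minimum of $U$ on the grid $1,1+\delta,1+2\delta,\dots$. Put
\begin{align}\label{eq:Lambda}
\Lambda(a,b)=\frac{(a+\theta)(b+\theta)}{(\theta+\sqrt{ab})^2}=1+\frac{\theta(\sqrt b-\sqrt a)^2}{(\theta+\sqrt{ab})^2}.
\end{align}
We show that $\sup V/V_*=\Lambda(1,1+\delta)$. The numerical bounds then follow, because~\eqref{eq:Lambda} is largest at $\theta=\sqrt{ab}$.

For the upper bound, let $\kappa$ lie between the grid points $a$ and $b=a+\delta$. On $[a,b]$ we have $T_\lambda(\kappa)=u+v\kappa$ with $u,v\ge0$, since $T_\lambda$ is concave, nondecreasing and zero at the origin. In the variable $z=1/\kappa$, its reciprocal is $z/(uz+v)$, which is concave. So $G$ is a concave function of $1/\kappa$ for $\kappa\in[a,b]$. Choose $\alpha\in[0,1]$ with $1/\kappa=\alpha/a+(1-\alpha)/b$. Then
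$$
G(\kappa)\ge\alpha G(a)+(1-\alpha)G(b)
\ge V\Bigl(\frac\alpha{a+\theta}+\frac{1-\alpha}{b+\theta}\Bigr)
=V\frac{\theta+ab/\kappa}{(a+\theta)(b+\theta)}.
$$
Because $(\theta+\kappa)(\theta+ab/\kappa)\ge(\theta+\sqrt{ab})^2$, we get $U(\kappa)\ge V/\Lambda(a,b)$. The second form in~\eqref{eq:Lambda} shows that $\Lambda(a,a+\delta)$ decreases in $a$. Lemma~\ref{lem:lower} now gives $V_*\ge V/\Lambda(1,1+\delta)$.

For the lower bound, let $0<r<1$ and
\begin{align}\label{eq:spike}
s_r^+(\omega)=T_r(1)s_r(\omega)=\frac{(1-r)^2}{1+r^2-2r\cos\omega}.
\end{align}
This equals one at $\omega=0$, and it tends to zero as $r\to1$ for $0<\omega<2\pi$. Take $b=1+\delta$, $\beta=b/\theta$ and $s=1+\beta s_r^+$. This spectral density comes from a positive chain: add two independent Gaussian autoregressions with parameters $0$ and $r$. For it,
$$
U(\kappa)=(\kappa+\theta)\Bigl(1+\beta\frac{T_r(1)}{T_r(\kappa)}\Bigr)\ge\psi(\kappa)\equiv(\kappa+\theta)\Bigl(1+\frac\beta\kappa\Bigr).
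$$
The function $\psi$ is convex with $\psi(1)=\psi(b)=(1+\theta)(b+\theta)/\theta$, and so $V\ge\psi(1)$. Now consider any pattern with $n$ equal weights in a period of length $M\ge n$. By~\eqref{eq:gamma} it has $\Gamma\to1/n+\beta/M$ as $r\to1$, so its value tends to $\psi(M/n)$. Letting $M/n\to\sqrt b$ gives
$$
\limsup_{r\to1}V_*\le\psi(\sqrt b)=(\theta+\sqrt b)^2/\theta.
$$
Finally, $\psi(1)/\psi(\sqrt b)=\Lambda(1,b)$.
\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:positive}, the only positive chains for which regular thinning is optimal at every cost are those with AR(1) output. For all the others, $V_*<V_1=V_\reg$ when $\theta_*<\theta\le\theta_\reg$.

The example in the proof also shows that the factor two in Theorem~\ref{thm:main} is sharp. For $s=1+\beta s_r^+$ we have $\tau=1+\beta$, while $H$ and $s(\pi)$ tend to one as $r\to1$. So $\theta_*\to1/\beta$ and $\theta_\reg\to2/\beta$.

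\section{Negative and nonreversible dependence}\label{sec:negative}

Regular thinning can do much worse when the chain is not positive. A component with $\lambda$ near $-1$ nearly cancels over two consecutive steps, and wide gaps destroy that cancellation. A component with $\lambda$ near $1$ calls for wide gaps. No single factor serves both.

A remedy is to evaluate at two consecutive times in every period of length $k\ge2$ and take the plain average. Let $V_\pair$ be the best value of such a pattern. The choice $k=2$ is the unthinned chain.

\begin{theorem}\label{thm:reversible}
Every reversible chain has $V_\pair\le2V_*$. For each $\theta>0$, the supremum of $V_\reg/V_*$ over reversible chains satisfies
$$
\frac{\sqrt\theta}2\le\sup\frac{V_\reg}{V_*}\le\frac{\sqrt\theta}2+9.
$$
\end{theorem}
\begin{proof}
For $0<r<1$, let $s_r^-=s_{-r}/T_r(1)$. Then
\begin{align}\label{eq:cancel}
s_r^-(\omega)\cos^2(\omega/2)=\frac{(1+r)^2\cos^2(\omega/2)}{(1+r)^2\cos^2(\omega/2)+(1-r)^2\sin^2(\omega/2)}\le1.
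\end{align}
A pair has $|\hat w(\omega)|^2=\cos^2(\omega/2)$. By~\eqref{eq:cancel}, a component $\lambda=-r$ contributes at most $T_r(1)=1/T_\lambda(k)$ to~\eqref{eq:gamma}. A component $\lambda\ge0$ also contributes at most $1/T_\lambda(k)$, because $|\hat w|\le1$. Hence $\Gamma\le G(k)$. Given $\kappa\ge1$, take $k=\lfloor2\kappa\rfloor$. Then $\max(2,\kappa)\le k\le2\kappa$, so $V_\pair\le(k+2\theta)G(k)\le2U(\kappa)$. Lemma~\ref{lem:lower} gives the first claim.

For regular thinning, given $\kappa\ge1$, let $k$ be the least odd integer with $k\ge\sqrt\kappa$. A component $\lambda=-r<0$ contributes $T_r(k)\le kT_r(1)=k/T_\lambda(\kappa)$ to $\tau_k$. A component $\lambda\ge0$ contributes
$$
\frac1{T_\lambda(k)}\le\frac{\max(1,\kappa/k)}{T_\lambda(\kappa)}\le\frac k{T_\lambda(\kappa)}.
$$
So $V_k\le k(k+\theta)G(\kappa)$. Since $k\le\sqrt\kappa+2\le3\sqrt\kappa$,
$$
k(k+\theta)\le9\kappa+2\theta+\theta\sqrt\kappa\le(9+\sqrt\theta/2)(\kappa+\theta).
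$$
Lemma~\ref{lem:lower} now gives the upper bound.

The lower bound is trivial for $\theta\le1$, so let $\theta>1$. Take $s=s_r^-+\theta s_r^+$, which comes from two independent Gaussian autoregressions with parameters $-r$ and $r$. Put $\xi=T_r(k)/T_r(1)$. The first component contributes $\xi$ to $\tau_k$ for odd $k$, and more for even $k$. The second contributes $\theta/\xi$. Thus $\tau_k\ge2\sqrt\theta$ for all $k$, and $V_\reg\ge2\theta^{3/2}$.

Now put the weights $(1/2,1,\dots,1,1/2)/m$ on $m+1$ consecutive times, with period $M=\lceil\theta m\rceil\ge m+1$. Then $|\hat w|^2=\cos^2(\omega/2)|\hat u|^2$, where $u$ has $m$ consecutive weights equal to $1/m$. By~\eqref{eq:cancel} and Parseval's identity, $s_r^-$ contributes at most $1/m$ to $\Gamma$. The contribution of $\theta s_r^+$ tends to $\theta/M$ as $r\to1$. Therefore
$$
\limsup_{r\to1}V_*\le\bigl(M+\theta(m+1)\bigr)\Bigl(\frac1m+\frac\theta M\Bigr).
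$$
The right side tends to $4\theta$ as $m\to\infty$, and $2\theta^{3/2}/(4\theta)=\sqrt\theta/2$.
\end{proof}

Without reversibility, regular thinning can be useless even when nearly the whole gain of $1+\theta$ is available.

\begin{theorem}\label{thm:general}
For each $\theta>0$, the supremum of $V_\reg/V_*$ over all chains satisfying~\eqref{eq:assume} is $1+\theta$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:criterion} gives the upper bound. For integers $m\ge2$ and $L\ge1$, let
$$
s(\omega)=\cos^{2L}(\omega/2)+2^m\sin^{2m}(\omega/2)+2^{-m}.
$$
This is a positive trigonometric polynomial. By the Fej\'er--Riesz theorem it is the spectral density of a finite Gaussian moving average, which is a function of the Markov chain that stores the recent innovations.

For $k\ge2$, the average of $\sin^2(\pi j/k)$ over $0\le j<k$ is $1/2$. Then~\eqref{eq:gamma} and Jensen's inequality give $\tau_k\ge1+2^{-m}=\tau$. So $V_\reg=V_1>1+\theta$.

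Next put the binomial weights $2^{-m}\binom mj$, $0\le j\le m$, on consecutive times, with period $M=m^2$. Then $|\hat w|^2=\cos^{2m}(\omega/2)$, and $2^m\sin^{2m}(\omega/2)|\hat w|^2\le2^{-m}$. The first term of $s$ contributes an amount to $\Gamma$ that tends to $1/M$ as $L\to\infty$. Hence
$$
\limsup_{L\to\infty}V_*\le\bigl(m^2+\theta(m+1)\bigr)\bigl(m^{-2}+2^{1-m}\bigr),
$$
which tends to one as $m\to\infty$.
\end{proof}

\section{Optimization}\label{sec:opt}

For a positive chain, $V_\reg$ and $V_\half$ are easy to compute from the autocorrelations. Move up the grid of integers or half integers, and stop at the first point whose successor has a value at least as large. By Lemma~\ref{lem:concave}, that point is the best on the grid. When $\nu$ is unknown it can be estimated, for instance by the method of \cite{berg2023}. We do not analyze the effect of that estimation.

The factor found this way can sometimes be certified as exactly optimal. For an integer $k\ge1$, let
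$$
\Delta_k^+=\int\frac{T_\lambda(k+1)-T_\lambda(k)}{T_\lambda(k)^2}\rd\nu(\lambda)
\quad\text{and}\quad
\Delta_k^-=\int\frac{T_\lambda(k)-T_\lambda(k-1)}{T_\lambda(k)^2}\rd\nu(\lambda).
$$

\begin{proposition}\label{prop:interval}
For a positive chain with $\rho_1>0$ and any integer $k\ge1$, we have $V_*=V_k$ whenever
\begin{align}\label{eq:interval}
\frac{\tau_k}{\Delta_k^-}-k\le\theta\le\frac{\tau_k}{\Delta_k^+}-k.
\end{align}
This interval lies in $[0,\infty)$ and has positive length.
\end{proposition}
\begin{proof}
Take $a=k$ in~\eqref{eq:tangent}. The right side is concave in $\kappa\ge0$ and equals $1/\tau_k$ at $\kappa=k$. Its left and right slopes there are $\Delta_k^-/\tau_k^2$ and $\Delta_k^+/\tau_k^2$. The line $(\kappa+\theta)/V_k$ passes through the same point, and~\eqref{eq:interval} says that its slope lies between those two. So $1/G(\kappa)\le(\kappa+\theta)/V_k$ for all $\kappa\ge1$. That is $U(\kappa)\ge V_k$, and Lemma~\ref{lem:lower} gives $V_*=V_k$.

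Concavity of $T_\lambda$ gives $\Delta_k^-\le\tau_k/k$, so the left endpoint is nonnegative. For $0<\lambda<1$ the increments of $T_\lambda$ are positive and strictly decreasing. Because $\nu$ gives mass to $(0,1)$, we get $0<\Delta_k^+<\Delta_k^-$.
\end{proof}

\section{Discussion}\label{sec:disc}

Whether to thin is a question about interpolation. For a positive chain, some evaluations should be skipped exactly when their share $\theta/(1+\theta)$ of the cost exceeds $H/\tau$. The threshold of \cite{owen2017} is the AR(1) case of this rule. His restriction to regular thinning costs nothing for AR(1) output and at most about three percent for positive chains. For other chains the loss can grow without bound as $\theta$ increases.

We have not found $V_*$ exactly for every positive chain and every cost. It is known for $\theta\le\theta_*$ and on the intervals~\eqref{eq:interval}. Elsewhere Theorem~\ref{thm:positive} determines it to about one percent. The schedules $\lfloor i\kappa\rfloor$, with real $\kappa$ and generalized least squares weights, are natural candidates for the optimum, but we have no proof that they attain it. For chains with some $q_\ell>0$, $\ell\ne0$, the criterion~\eqref{eq:criterion} is exact, but we have no closed form for $h_*$. Finally, our costs and schedules do not depend on the states visited. A rule that notices rejected proposals, or that uses a cheap surrogate for $f$, has more information and may do better than $V_*$.

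\begin{thebibliography}{99}

\bibitem[Berg and Song(2023)]{berg2023}
Berg, S. and Song, H. (2023).
Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain.
\emph{Annals of Statistics}, 51(6):2440--2470.

\bibitem[Deniau et~al.(1990)]{deniau1990}
Deniau, C., Oppenheim, G., and Viano, M.-C. (1990).
Estimation of a centrality parameter and random sampling time schemes, Parts I and II.
\emph{Kybernetika}, 26:67--78 and 155--164.

\bibitem[Donoghue(1974)]{donoghue1974}
Donoghue, W.~F. (1974).
\emph{Monotone Matrix Functions and Analytic Continuation}.
Springer, Berlin.

\bibitem[Geyer(1991)]{geyer1991}
Geyer, C.~J. (1991).
Markov chain Monte Carlo maximum likelihood.
In \emph{Proceedings of the 23rd Symposium on the Interface}. Interface Foundation of North America.

\bibitem[Geyer(1992)]{geyer1992}
Geyer, C.~J. (1992).
Practical Markov chain Monte Carlo.
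\emph{Statistical Science}, 7:473--483.

\bibitem[Grenander and Rosenblatt(1957)]{grenander1957}
Grenander, U. and Rosenblatt, M. (1957).
\emph{Statistical Analysis of Stationary Time Series}.
Wiley, New York.

\bibitem[H\'ajek(1959)]{hajek1959}
H\'ajek, J. (1959).
Optimum strategy and other problems in probability sampling.
\emph{\v{C}asopis pro p\v{e}stov\'an\'{\i} matematiky}, 84(4):387--423.

\bibitem[Karlin and Rinott(1983)]{karlin1983}
Karlin, S. and Rinott, Y. (1983).
M-matrices as covariance matrices of multinormal distributions.
\emph{Linear Algebra and its Applications}, 52--53:419--438.

\bibitem[Kise\v{l}\'ak and Stehl\'{\i}k(2008)]{kiselak2008}
Kise\v{l}\'ak, J. and Stehl\'{\i}k, M. (2008).
Equidistant and D-optimal designs for parameters of Ornstein--Uhlenbeck process.
\emph{Statistics and Probability Letters}, 78(12):1388--1396.

\bibitem[Kolmogorov(1941)]{kolmogorov1941}
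Kolmogorov, A.~N. (1941).
Interpolation and extrapolation of stationary random sequences.
\emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 5:3--14.

\bibitem[Liu et~al.(1995)]{liu1995}
Liu, J.~S., Wong, W.~H., and Kong, A. (1995).
Covariance structure and convergence rate of the Gibbs sampler with various scans.
\emph{Journal of the Royal Statistical Society, Series B}, 57(1):157--169.

\bibitem[MacEachern and Berliner(1994)]{maceachern1994}
MacEachern, S.~N. and Berliner, L.~M. (1994).
Subsampling the Gibbs sampler.
\emph{The American Statistician}, 48(3):188--190.

\bibitem[Owen(2017)]{owen2017}
Owen, A.~B. (2017).
Statistically efficient thinning of a Markov chain sampler.
\emph{Journal of Computational and Graphical Statistics}, 26(3):738--744. arXiv:1510.07727.

\bibitem[Riabiz et~al.(2022)]{riabiz2022}
Riabiz, M., Chen, W.~Y., Cockayne, J., Swietach, P., Niederer, S.~A., Mackey, L., and Oates, C.~J. (2022).
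Optimal thinning of MCMC output.
\emph{Journal of the Royal Statistical Society, Series B}, 84(4):1059--1081.

\bibitem[Rudolf and Ullrich(2013)]{rudolf2013}
Rudolf, D. and Ullrich, M. (2013).
Positivity of hit-and-run and related algorithms.
\emph{Electronic Communications in Probability}, 18(49):1--8.

\bibitem[Schilling et~al.(2012)]{schilling2012}
Schilling, R.~L., Song, R., and Vondra\v{c}ek, Z. (2012).
\emph{Bernstein Functions: Theory and Applications}.
De Gruyter, Berlin, 2nd edition.

\end{thebibliography}

\end{document}
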